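# Two Samples Suffice to Amplify Noise in the Sparse Sampling Kaczmarz–Motzkin Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known noise bounds for the sparse sampling Kaczmarz–Motzkin method exceed the classical Kaczmarz horizon by a factor $\sqrt\Gamma$, where $\Gamma=1+2\lambda/|\hat x|_{\min}$ compares the shrinkage parameter with the smallest nonzero entry of the solution. For the inexact step, we determine the sample sizes $\beta$ for which this factor can be removed. If $\beta=1$, it can be replaced by an absolute constant for every matrix. For every fixed $\beta\ge2$, it cannot. We construct tall, ill-conditioned systems on which, with probability at least $0.99$, the iterates first reach the classical horizon and later exceed it by a factor $\Gamma^c$. This happens after the linearly decaying error term has died out. The exponent $c>0$ is a small absolute constant.

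## 1. Introduction

The randomized Kaczmarz method converges linearly on a consistent system $Ax=b$ [2]. With noisy data it reaches a horizon proportional to the noise level [3, 4]. Its sparse variant [5, 6] computes the solution $\hat x$ of

$$\min_x\ f(x)=\lambda\|x\|_1+\tfrac12\|x\|_2^2\quad\text{s.t.}\quad Ax=b. \tag{1.1}$$

Throughout, $A\in\mathbb R^{m\times n}$ has unit rows $a_i$ and $0\ne b\in\mathcal R(A)$. Only $b^\delta=b+\eta$ with $\|\eta\|_\infty\le\delta$ is available, and $r(x)=b^\delta-Ax$ denotes the residual.

Yuan, Zhang and Wang [1] combined the sparse method with the sampling rule of [7]. Their sparse sampling Kaczmarz–Motzkin (SSKM) method draws a uniformly random set of $\beta$ rows and selects from it a row $i_k$ with the largest $|r_i(x_k)|$. Ties may be broken uniformly at random or by smallest index. With the inexact step, which is the only one considered here, the iteration is

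$$x^*_{k+1}=x^*_k+t_ka_{i_k},\qquad t_k=r_{i_k}(x_k),\qquad x_{k+1}=S_\lambda(x^*_{k+1}), \tag{1.2}$$

where $x_0=x_0^*=0$ and $S_\lambda$ is soft thresholding.

Let $\tilde\sigma$ be the least nonzero singular value of any column submatrix of $A$. It equals $\sigma_{\min}(A)$ when $A$ has full column rank. Put

$$\kappa=\frac{\sqrt m}{\tilde\sigma}\ge1,\qquad \Gamma=1+\frac{2\lambda}{|\hat x|_{\min}},\qquad q=1-\frac1{10\kappa^2\Gamma}.$$

Up to absolute constants, summing the one-step recursion in the noisy analysis of [1] gives

$$\big(\mathbb E\|x_k-\hat x\|_2^2\big)^{1/2}\le q^{k/2}\sqrt{2f(\hat x)}+5\sqrt\Gamma\,\kappa\delta. \tag{1.3}$$

For $\lambda=0$, the last term is of the order of the classical horizon $\kappa\delta$. The extra factor $\sqrt\Gamma$ is unbounded as an entry of $\hat x$ tends to zero. It already appears in the bound of Schöpfer and Lorenz for $\beta=1$ [6], and again for weighted sampling [8]. Other work treats noise by changing the iteration [9, 10]. We know of no earlier result that decides whether the factor is needed for (1.2) with a given sample size.

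We show that it can be removed exactly when $\beta=1$. Thus each parent of SSKM, the case $\lambda=0$ and the case $\beta=1$, has the classical horizon, while their combination does not.

**Table 1.** The noise term in the error bound, up to absolute constants.

| Sample size | Earlier upper bound | This paper |
|---|---|---|
| $\beta=1$ | $\sqrt\Gamma\,\lVert\eta\rVert_2/\tilde\sigma$ [6] | at most $\lVert\eta\rVert_2/\tilde\sigma\le\kappa\delta$ on all systems |
| fixed $\beta\ge2$ | $\sqrt\Gamma\,\kappa\delta$ [1] | at least $\Gamma^c\kappa\delta$ on some systems |

The example mixes two kinds of row pairs. In the first kind, both residuals equal some number $s$. In the second, they alternate between $(2s,0)$ and $(0,2s)$. On average, uniform sampling cannot tell the two kinds apart, but a comparison of two samples can. We use this difference to enlarge the residual along a four-step cycle, and the dead zone of $S_\lambda$ retains each gain.

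Section 2 collects the tools, Section 3 builds the example, and Section 4 states and proves the two theorems. Section 5 concludes.

## 2. Preliminaries

### 2.1. Basic notions

We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The conjugate $f^*=\frac12\|S_\lambda(\cdot)\|^2$ has the 1-Lipschitz gradient $S_\lambda$.

The first lemma is a discrete relative of Brézis' regularization estimate for gradient flows [14].

**Lemma 2.1.** *Let $g$ be convex with 1-Lipschitz gradient, so that $\Phi=I-\nabla g$ is nonexpansive. For all $y,v$ and integers $h\ge2$,*

$$\|\nabla g(\Phi^hy)\|\le\Big(1+\frac1h\Big)\Big(\|\nabla g(v)\|+\frac{2\|y-v\|}h\Big).$$

*Proof.* Let $y_i=\Phi^iy$ and $g_i=\nabla g(y_i)$. By nonexpansiveness, $\|g_i\|$ is nonincreasing. The standard inequalities for smooth convex functions give

$$g(y_i)-g(y_{i+1})\ge\tfrac12\|g_i\|^2+\tfrac12\|g_{i+1}\|^2,$$
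$$\|y_{i+1}-y_h\|^2\le\|y_i-y_h\|^2-2\big(g(y_{i+1})-g(y_h)\big).$$

The first yields $g(y_i)-g(y_h)\ge(h-i)\|g_h\|^2$. Summing the second then gives $\|y-y_h\|^2\ge h(h-1)\|g_h\|^2$. Finally,

$$\|y-y_h\|\le\|v-\Phi^hv\|+2\|y-v\|\le h\|\nabla g(v)\|+2\|y-v\|,$$

and $\sqrt{h/(h-1)}\le1+1/h$. ∎

**Lemma 2.2** ([15, Section 1.4]). *Let $\mathcal F$ be a locally bounded set-valued map on $\mathbb R^L$ with closed graph and nonempty convex values. Suppose that equi-Lipschitz paths $\theta^{(N)}$ converge uniformly to $\theta$, and that the distance of $(\theta^{(N)},\dot\theta^{(N)})$ to the graph tends to zero almost everywhere. Then $\dot\theta\in\mathcal F(\theta)$ almost everywhere.*

### 2.2. Bregman distance

Let $D_k(u)=f^*(x_k^*)-\langle x_k^*,u\rangle+f(u)$ be the Bregman distance from $x_k$ to $u$. If $u=S_\lambda(u^*)$, then by [6],

$$\tfrac12\|x_k-u\|^2\le D_k(u)\le\langle x_k^*-u^*,x_k-u\rangle. \tag{2.1}$$

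Smoothness of $f^*$ gives $D_{k+1}(u)\le D_k(u)+t_k\langle a_{i_k},x_k-u\rangle+t_k^2/2$. Since $\langle a_{i_k},x_k-u\rangle=r_{i_k}(u)-t_k$, we get

$$D_{k+1}(u)\le D_k(u)-\tfrac14t_k^2+r_{i_k}(u)^2\qquad\text{for every }u. \tag{2.2}$$

This also holds for rows of norm less than one.

**Lemma 2.3.** *If $x=S_\lambda(x^*)$ with $x^*\in\mathcal R(A^T)$, then $\|x-\hat x\|\le\|Ax-b\|/\tilde\sigma$. Moreover, $D_k(\hat x)\le\Gamma\|Ax_k-b\|^2/\tilde\sigma^2$.*

*Proof.* The second bound is the error bound of [6]. The first follows from a convex hull argument in the spirit of [16].

By optimality, $\hat x=S_\lambda(\hat x^*)$ with $\hat x^*\in\mathcal R(A^T)$. Put $e=x-\hat x$ and $w=x^*-\hat x^*$. Then $e_jw_j>0$ whenever $e_j\ne0$. Consider the polyhedron of vectors $h$ supported in $\operatorname{supp}e$ with $h_je_j\ge0$ for all $j$ and $Ah=Ae$.

A nonzero recession direction $h$ would satisfy $Ah=0$ and $\langle w,h\rangle>0$, which contradicts $w\in\mathcal R(A^T)$. Hence $e$ is a convex combination of vertices. Each vertex is supported on linearly independent columns, so its norm is at most $\|Ae\|/\tilde\sigma$. ∎

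For every $\beta$ we have $\mathbb Et_k^2\ge\mathbb E\|Ax_k-b\|^2/(2m)-\delta^2$. So (2.2) and Lemma 2.3 give $\mathbb ED_{k+1}(\hat x)\le q\,\mathbb ED_k(\hat x)+\frac54\delta^2$, which implies (1.3).

## 3. A family of unstable systems

We first find a growing sequence of residuals in an idealized model. We then schedule the passage through this sequence, and finally realize the schedule by a linear system.

### 3.1. Sampling rule

A *model* is a finite set $I$ of *types*, each either *plain* or *oscillating*, with rational weights $\phi_i>0$ of sum less than one. Type $i$ has two rows, each of probability $\phi_i/2$. The remaining probability belongs to *auxiliary* rows.

A *state* $s\in\mathbb R^I$ assigns values to the rows:

- $(s_i,s_i)$ for a plain type;
- $(2s_i,0)$ for an oscillating type;
- $0$ for an auxiliary row.

The auxiliary rows and the second rows of oscillating types are called *null*.

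Draw $\beta$ rows independently and select one of largest absolute value. Let $M_i$ be the expectation of the selected value times the indicator that the selected type is $i$. Let $\mathcal M(s)$ be the set of vectors $M$ obtained from all randomized rules for breaking ties. It is compact and convex. We will use the following observation several times.

**(★)** If a sequence of row values converges to the values of $s$, it eventually preserves every strict inequality between their moduli. Selection by these values is then a tie rule at $s$.

In particular, $\mathcal M$ has closed graph.

**Lemma 3.1.** *There are absolute constants $G\in(1,1.01)$, $c_0\in(0,1)$ and $C_0$ with the following property. For all $\beta\ge2$, $L\ge1$ and $\varepsilon\in(0,1)$, there are a model with at most $C_0\beta^24^L/\varepsilon$ types, states $s_0,\dots,s_L$ with $\|s_l\|_\infty\le3G^l$, and numbers $w_{jl}$ such that the vectors $v_j=G^{-j}(s_{j-1}-s_j)$, $1\le j\le L$, satisfy:*

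*(a) $\langle v_l,M\rangle\ge c_0G^l$ whenever $s\in[s_{l-1},s_l]$ and $M\in\mathcal M(s)$.*

*(b) $|\langle v_j,M\rangle-w_{jl}|\le\varepsilon$ for all $M\in\mathcal M(s_l)$. Here $|w_{jl}|\le36G^l$, $w_{jl}\ge0$ for $j\ge l$, and $w_{jl}\ge c_0G^l$ for $j\in\{l,l+1\}$.*

*(c) $\sum_i\phi_i\big(\sum_j\xi_jv_{j,i}\big)^2\ge\|\xi\|^2/(C_0\beta L^4)$ for all $\xi\in\mathbb R^L$.*

*Proof.* **Construction.** Let $\psi=1/(1000\beta)$. We use an oscillating class H of weight $2\psi$, a plain class C of weight $\psi$, and a plain class R of weight $1-4\psi$. Define three probabilities for a sample:

- $2d$, that it contains both a non-null H row and a C row;
- $2\pi$, that it contains at least one of these;
- $\pi_R$, that it contains neither but contains an R row.

Then $\pi\le10^{-3}$ and $\pi_R\ge0.99$. Since $\beta\ge2$,

$$2d\ge\beta(\beta-1)\psi^2(1-2\psi)^{\beta-2}\ge4\cdot10^{-7}.$$

Let $J$ be a sufficiently large absolute integer, and put $\mu=1/(8dJ)$ and $G=1+1/(128J)$. All $O(\cdot)$ constants in this proof are absolute. Define 4-periodic sequences by

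| $l \bmod 4$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $y^H_l$ | 2 | 4 | 0 | −2 |
| $y^C_l$ | 1 | 3 | 1 | −1 |
| $z_l$ | 0 | 1 | 0 | 1 |

and by $y_l^R=\big(dz_l-\pi(y_l^H+2y_l^C)\big)/\pi_R$.

A type consists of a class, a *block* $h\in\mathbb Z_J$, and signs $\omega_{1-J},\dots,\omega_L\in\{\pm1\}$. The weight of each class is divided equally among its types. Let $[l]_h$ be the largest integer at most $l$ that is congruent to $h$ modulo $J$. Set

$$s_l=G^l\omega_{[l]_h}\cdot\begin{cases}1+\mu y_l^H/2&\text{in H},\\ 2+\mu y_l^C&\text{in C},\\ 1+\mu y_l^R-\mu^2\mathbf 1_{h\equiv l}&\text{in R}.\end{cases}$$

After division by $G^l$, the non-null rows of the three classes have moduli $2,2,1$, up to $O(1/J)$.

Write $\Delta$ for the change from index $l-1$ to $l$. Multiply the change of $|s_i|/G^{l-1}$ by the modulus $2$, $2$ or $1$ of its class. Up to $O(J^{-2})$, the results are

$$X_H=\mu\Delta y^H+2(G-1),\quad X_C=2\mu\Delta y^C+4(G-1),\quad X_R=\mu\Delta y^R+(G-1).$$

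For $\chi\in[-1,1]$, the definition of $y^R$ gives

$$(\pi+\chi d)X_H+(\pi-\chi d)X_C+\pi_RX_R\le\frac{\Delta z+\chi(\Delta y^H-2\Delta y^C)}{8J}+\frac1{32J}. \tag{3.1}$$

The first numerator is $-1$ for even $l$. It is $1-2\chi$ for $l\equiv1$ and $1+2\chi$ for $l\equiv3\pmod 4$.

**Property (a).** Fix $s\in[s_{l-1},s_l]$ and a tie rule. Let $X$ be the selected value times $G^{2-2l}(s_l-s_{l-1})_i$, where $i$ is the selected type, with $X=0$ for a null row. Then $X\le9$ and $\langle s_l-s_{l-1},M\rangle=G^{2l-2}\mathbb EX$.

Call a row *flipping* if it lies in block $l$ and $\omega_l\ne\omega_{l-J}$. Call a sample *bad* in either of two cases:

- it contains a flipping row of class H or C;
- it contains a flipping R row, and all its other rows are null or are R rows of blocks $l-1$ and $l$.

For $J\ge2000$, the probability of a bad sample is at most

$$\frac{3\beta\psi}{2J}+\frac\beta{2J}\Big(2\psi+\frac2J\Big)^{\beta-1}\le\frac{0.0035}J.$$

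Consider a sample that is not bad. A non-null H or C row is selected if one is present. Otherwise an R row is selected if one is present. If the selected row is non-null and not flipping, then $X$ equals $X_H$, $X_C$ or $X_R$ up to $O(J^{-2})$.

A selected flipping R row must have modulus at least that of an R row outside blocks $l-1$ and $l$. Because of the term $-\mu^2$, this is possible only at $s=s_{l-1}$. There $X\le-1\le X_R$.

Up to $O(1/J)$, the three classes are selected with the probabilities appearing in (3.1). The parameter $\chi$ records how samples containing both a non-null H row and a C row are resolved. For $l\equiv1\pmod 4$, H exceeds C along the whole segment, so $\chi=1$. For $l\equiv3$, C exceeds H, so $\chi=-1$. The first numerator in (3.1) is therefore always $-1$, and

$$\mathbb EX\le-\frac1{8J}+\frac1{32J}+\frac{9\cdot0.0035}J+O(J^{-2})\le-\frac1{20J}.$$

Hence $\langle v_l,M\rangle\ge G^l/(21J)$.

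**The numbers $w_{jl}$.** Let $M^l\in\mathcal M(s_l)$ come from uniform tie-breaking, and put $w_{jl}=\langle v_j,M^l\rangle$. The bound on $|w_{jl}|$ follows from $\|v_j\|_\infty\le6$. The cases $j=l,l+1$ follow from (a). It remains to show that $\langle s_j,M^l\rangle\le\langle s_{j-1},M^l\rangle$ for $j>l$.

Under uniform tie-breaking, the signs of the selected type are uniform and independent of its class and block. So only the blocks other than $l+1,\dots,j$ contribute to $\langle s_j,M^l\rangle$, and their contributions are nonnegative. This settles $j\ge l+J$.

Now let $l<j<l+J$, and divide all contributions by $G^{j-1+l}$. The selection probabilities of H and C are divided equally among the blocks. Each R block other than $l$ is selected with probability between $\pi_R/J$ and $\pi_R/(J-1)$. In passing from $j-1$ to $j$:

- block $j$ drops out, which removes at least $0.99/J-O(J^{-2})$;
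- the contribution of block $l$ changes by $O(J^{-2})$;
- by (3.1), whose first numerator is at most $3$, each other contribution grows by at most $13/(32J^2)+O(J^{-3})$.

The total change is negative, as required.

**Property (c).** With $\xi_0=\xi_{L+1}=0$ and $\zeta_l=\xi_{l+1}/G-\xi_l$, we have $\sum_j\xi_jv_j=\sum_l\zeta_lG^{-l}s_l$. In class C and block $e$, the coefficient of $\omega_e$ is

$$\Sigma_e=\sum_{l=e}^{\min(e+J-1,L)}(2+\mu y_l^C)\zeta_l,\qquad 1\le e\le L.$$

So the left side of (c) is at least $(\psi/J)\|\Sigma\|^2$. For $l\ge1$,

$$(2+\mu y_l^C)\zeta_l=(\Sigma_l+\Sigma_{l+J}+\cdots)-(\Sigma_{l+1}+\Sigma_{l+1+J}+\cdots),$$

which gives $|\zeta_l|\le\sqrt L\|\Sigma\|$. The relation $\xi_l=\xi_{l+1}/G-\zeta_l$ then yields $\|\xi\|\le L^2\|\Sigma\|$.

**Removing the dependence on ties.** Split each type into $Q=\lceil200\beta^2G^L/\varepsilon\rceil$ equally weighted copies. In copy $a$, multiply all states by $1+a\iota$, where $\iota>0$ is small.

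With probability at least $1-\beta^2/Q$, the sampled rows have distinct copy numbers. In that case ties between nonzero values at $s_l$ are decided by the largest copy number, which amounts to uniform tie-breaking. This proves (b) for small $\iota$. By (★) and compactness, (a) persists with $c_0=1/(50J)$. Property (c) and the bound on $\|s_l\|_\infty$ also persist. The number of types is $3J2^{L+J}Q$. ∎

### 3.2. Switching schedule

Set

$$K=2000/c_0,\qquad T_l=K^{2L-l},\qquad \tau_l=\sum_{i<l}T_i,\qquad \tau^*=\tau_L+T_L/2,\qquad\lambda=100T_0,$$

and apply Lemma 3.1 with $\varepsilon=1/T_0$. Let $\bar\theta$ be the path in $\mathbb R^L$ that starts at $0$ and has velocity $w_{\cdot l}=(w_{jl})_j$ on $[\tau_l,\tau_{l+1}]$. Then $\|\bar\theta\|_\infty\le72T_0$. Define

$$W_j=\bar\theta_j(\tau_j)\ge0,\qquad\alpha_j=\frac\lambda{\lambda+G^j+W_j}\in[\tfrac12,1],\qquad W_j'=W_j+(1+\alpha_j^{-2})G^j.$$

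Consider $\Psi_j(z,\theta)=S_\lambda(z)+\alpha_jS_\lambda(\alpha_j(z+\theta))$. Its slope in $z$ lies in $[\frac14,1+\alpha_j^2]$, except on an interval of length at most $2\lambda$ where $\Psi_j=0$. So the equation $\Psi_j=G^j$ has a unique root $z=Z_j(\theta)$. This root is 1-Lipschitz in $\theta$, and

$$|z-Z_j(\theta)|\le(4+2\lambda)\,|\Psi_j(z,\theta)-G^j|. \tag{3.2}$$

Put $F_j=S_\lambda\circ Z_j$. Solving the equation shows that, for $|\theta|\le\lambda$, the function $F_j$ equals $G^j$ up to $W_j$, is affine on $[W_j,W_j']$, and vanishes beyond $W_j'$.

Write $F(\theta)=(F_j(\theta_j))_j$ and

$$s(p)=s_0-\sum_j(G^j-p_j)v_j.$$

Lowering $p_1,\dots,p_L$ from $G^1,\dots,G^L$ to zero, in this order, moves $s(p)$ along the polygon $s_0,\dots,s_L$. We study the differential inclusion

$$\dot\theta\in\big\{(\langle v_j,M\rangle)_j:\ M\in\mathcal M\big(s(F(\theta))\big)\big\},\qquad\theta(0)=0. \tag{3.3}$$

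**Lemma 3.2.** *For large $L$, every solution of (3.3) on $[0,\tau^*]$ satisfies $\|s(F(\theta))\|_\infty\le3G^L$ throughout. Moreover, $F(\theta(\tau^*/2))=(G^j)_j$ and $F(\theta(\tau^*))=0$.*

*Proof.* Lemma 3.1(b) gives the margins

$$W_j-\bar\theta_j(\tau)\ge c_0T_L\quad\text{for }\tau\le\tau_{j-1},$$
$$\bar\theta_j(\tau)-W_j\ge c_0G^jT_j-36\sum_{i>j}G^iT_i\ge\tfrac12c_0T_L\quad\text{for }\tau\ge\tau_{j+1}.$$

Let $E_l=(K/2)^l$. For large $L$, both margins exceed $E_{L+1}+5G^L$.

We claim that for each $l\le L$ there is a time $\tau'_l$ with

$$|\tau_l'-\tau_l|\le E_l,\qquad\|\theta(\tau_l')-\bar\theta(\tau_l)\|_\infty\le E_l,$$

and with $\theta_l(\tau_l')=W_l'$ if $l\ge1$. For $l=0$ take $\tau_0'=0$.

Assume the claim for $l<L$. We follow $\theta$ while it stays within $E_{l+1}$ of the segment $\bar\theta([\tau_l,\tau_{l+1}])$. The estimates below show that it does not leave this region before $\tau'_{l+1}$. In this region $\|\theta\|_\infty\le\lambda$, and the margins give $F_j=0$ for $j<l$ and $F_j=G^j$ for $j>l+1$.

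Until $\theta_{l+1}$ reaches $W_{l+1}$, the state is $s_l$. Indeed, if $l\ge1$, it lies on $[s_{l-1},s_l]$, where $\theta_l$ increases by Lemma 3.1(a). During this period, (b) gives

$$\|\theta(\tau_l'+h)-\bar\theta(\tau_l)-hw_{\cdot l}\|_\infty\le E_l+2\qquad(h\le2T_0).$$

So $\theta_{l+1}$ reaches $W_{l+1}$ after a time $h$ with $|h-T_l|\le(E_l+2)/(c_0G^l)$. At that moment $\theta$ is within $(1+36/c_0)(E_l+2)$ of $\bar\theta(\tau_{l+1})$.

Near $\bar\theta(\tau_{l+1})$ the margins apply to all $j\ne l+1$, so the state lies on $[s_l,s_{l+1}]$. By (a), $\theta_{l+1}$ reaches $W_{l+1}'$ within a further time $5/c_0$. Meanwhile each coordinate moves by at most $180G^{l+1}/c_0$. The total errors in time and position are below $1000E_l/c_0=E_{l+1}$, which proves the claim.

After $\tau_L'$, the same argument keeps $F=0$ for a time $T_L$, and this period contains $\tau^*$. Finally, $\tau^*/2\le0.6T_0$ precedes the first switch. ∎

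### 3.3. The linear system

Let $\gamma>0$ be small. The unknowns are $p_j,p_j'$ for $1\le j\le L$, one unknown $u_i$ for each oscillating type, and one further unknown $u_0$. Put $U_i=u_i-\lambda$ for oscillating types and $U_i=u_0$ for plain types. The two rows of type $i$ are the equations

$$\gamma\sum_jv_{j,i}(G^j-p_j)\pm\nu_iU_i=\gamma s_{0,i},\qquad\nu_i=\Big(1-\gamma^2\sum_jv_{j,i}^2\Big)^{1/2}. \tag{3.4}$$

Their residuals are $\gamma s_i(p)\mp\nu_iU_i$, where $s_i(p)$ is the $i$-th entry of $s(p)$. The auxiliary probability is divided equally among the $L$ equations

$$\frac{p_j+\alpha_jp_j'}{\sqrt{1+\alpha_j^2}}=\frac{G^j}{\sqrt{1+\alpha_j^2}}. \tag{3.5}$$

All rows have unit norm. Let $x^\circ$ be the point with $p_j=G^j$, $p_j'=0$ and all $U_i=0$.

**Lemma 3.3.** *Fix $\beta$ and a large $L$, and let $k=\lfloor\tau^*/\gamma^2\rfloor$. Run (1.2) on (3.4)–(3.5), drawing rows independently with the probabilities of the model and breaking ties uniformly. As $\gamma\to0$, with probability at least $0.995$, we have $x_{\lfloor k/2\rfloor}=x^\circ+o(1)$, and $p=o(1)$ at step $k$.*

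*Proof.* Constants in this proof may depend on everything except $\gamma$. We first delete the column of $u_0$, and restore it at the end.

The residuals of $x^\circ$ are $O(\gamma)$. By (2.1) and (2.2), the first $k$ iterates are therefore bounded, and $\sum_{l<k}t_l^2=O(1)$.

Let $N=\lceil\gamma^{-1/4}\rceil$. At each step, a given row fills the whole sample with a fixed positive probability. So with probability tending to one, every row is selected in every window of $N$ steps up to time $k$. We work on this event.

**Oscillating coordinates.** Only the two rows of type $i$ change $u_i^*$. They act by

$$u_i^*\leftarrow u_i^*-\nu_i^2(u_i-\lambda)\pm\nu_i\gamma s_i(p).$$

The first two such steps take $u_i^*$ to $\lambda+O(\gamma)$ and then to $2\lambda+O(\gamma)$. Every later one sets $U_i=\pm\gamma s_i(p)+O(\gamma^3)$. After step $2N$, all steps on rows (3.4) thus have length $O(\gamma)$.

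**Auxiliary rows.** Define $\theta_j=(p_j')^*/\alpha_j-p_j^*$. A step $t$ on a row of type $i$ adds $\gamma tv_{j,i}$ to $\theta_j$ and subtracts the same amount from $p_j^*$. A step on the $j$-th row (3.5) preserves $\theta$ and performs

$$p_j^*\leftarrow p_j^*+\frac{G^j-\Psi_j(p_j^*,\theta_j)}{1+\alpha_j^2}.$$

This does not overshoot $Z_j(\theta_j)$. By (3.2), it contracts $|p_j^*-Z_j(\theta_j)|$ by a fixed factor. After step $2N$, any other step increases this distance by $O(\gamma^2)$. From step $N^2$ on, the distance is therefore $O(N\gamma^2)=o(\gamma)$, and $p$ varies by $o(1)$ within a window.

It follows that, from step $2N^2$ on, $p=F(\theta)+o(1)$. Also, the residuals divided by $\gamma$ differ by $o(1)$ from the row values of the state $s(F(\theta))$, up to exchanging the two rows of some oscillating types.

**Slow coordinates.** Since $\sum t_l^2=O(1)$, we have $\theta=O(\gamma N)=o(1)$ up to step $2N^2$. For the same reason, the martingale part of $\theta$ has variance $O(\gamma^2)$. By Doob's inequality it is uniformly $o(1)$ with probability tending to one.

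Give each step the duration $\gamma^2$. After step $2N^2$, the conditional drift of $\theta$ per unit time is bounded. By (★) and compactness, the pair formed by $\theta$ and this drift is uniformly within $o(1)$ of the graph of the map in (3.3).

By Arzelà–Ascoli and Lemma 2.2, every sequence of such paths with $\gamma\to0$ has a subsequence converging uniformly to a solution of (3.3). Lemma 3.2 now gives both assertions with probability tending to one. It also gives $\|s(p)\|_\infty\le4G^L$ after step $2N^2$.

**Restoring $u_0$.** The true process agrees with the one just studied as long as $|u_0^*|\le\lambda$. Until then, the two rows of a plain type have equal residuals. So $u_0^*$ is a martingale with increments at most $\gamma\|s(p)\|_\infty$ in modulus.

Stop it if $\|s(p)\|_\infty$ exceeds $4G^L$ after step $2N^2$. By Doob's inequality, it leaves $[-\lambda,\lambda]$ with probability at most

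$$16G^{2L}\tau^*/\lambda^2+o(1)\le0.0032+o(1).\qquad∎$$

## 4. Proof of the noise bounds for the SSKM method

We begin with the lower bound.

**Theorem 4.1 (Two or more samples).** *There is an absolute constant $c>0$ with the following property. For every $\beta\ge2$ and every $\Gamma_0$, there are a matrix $A$ with unit rows and full column rank, a solution $\hat x$, parameters $\lambda,\delta>0$, noise with $\|\eta\|_\infty\le\delta$, and an index $k$ such that*

$$\Gamma\ge\Gamma_0,\qquad k\ge\kappa^2\Gamma^{1+c},\qquad q^{k/2}\sqrt{2f(\hat x)}\le\kappa\delta,$$

*and the iterates (1.2) satisfy, with probability at least $0.99$,*

$$\|x_{\lfloor k/2\rfloor}-\hat x\|\le\kappa\delta\qquad\text{and}\qquad\|x_k-\hat x\|\ge\Gamma^c\kappa\delta.$$

*Remark.* For no $\beta\ge2$ can the factor $\sqrt\Gamma$ in (1.3) be replaced by $o(\Gamma^c)$, even in a bound on $\mathbb E\|x_k-\hat x\|$. In the examples, $m$ is large compared with $\beta$, and $\kappa$ is large compared with $\Gamma$.

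*Proof.* We choose $L$ large, then $\gamma$ small, then an integer $R$ large. Take $k$ from Lemma 3.3.

List the equations (3.4)–(3.5) with multiplicities proportional to their probabilities, and repeat the list $R$ times. This defines $A$ and $b^\delta$. With probability at least $1-k\beta^2/R$, each of the first $k$ samples lies in $\beta$ different copies of the list. Conditionally on this, the sampled equations are independent, and both permitted tie rules act as uniform tie-breaking. So the conclusion of Lemma 3.3 holds with probability at least $0.99$.

Let $B=G^{L/2}$. Define $\hat x$ by

$$\hat p_j=G^j+B,\qquad\hat p_j'=-B/\alpha_j,\qquad \hat U_i=0\ \text{ for all } i,$$

and put $b=A\hat x$. The equations (3.5) hold exactly at $\hat x$. Each residual of (3.4) is at most $\gamma(3+6LB)$ in modulus, so we may take $\delta=9\gamma LB$. Since $B\le|\hat x|_{\min}\le2B$,

$$\lambda/B\le\Gamma\le3\lambda/B\le K^{3L}.$$

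Thus $\Gamma\to\infty$ with $L$. For $c=\ln G/(9\ln K)$ we have $\Gamma^c\le G^{L/3}$.

Next we estimate $\kappa$. In $\|Ax\|^2$, the cross terms of the two rows of each type cancel. For small $\gamma$, Lemma 3.1(c) gives

$$\frac{\|Ax\|^2}m\ge\frac{\gamma^2}{C_0\beta L^4}\Big(\|p\|^2+\|u\|^2+\sum_j(p_j+\alpha_jp_j')^2\Big)\ge\frac{\gamma^2\|x\|^2}{9C_0\beta L^4}.$$

So $A$ has full column rank and $\hat x$ solves (1.1). Testing the vector with $p_1=1$, $p_1'=-1/\alpha_1$ and no other nonzero entries gives a bound in the other direction. Together,

$$\frac1{6\gamma}\le\kappa\le\frac{3\sqrt{C_0\beta}\,L^2}\gamma,\qquad\text{so}\qquad\tfrac32LB\le\kappa\delta\le27\sqrt{C_0\beta}\,L^3B.$$

On the event of Lemma 3.3, and for large $L$,

$$\|x_{\lfloor k/2\rfloor}-\hat x\|\le\sqrt{5L}\,B+o(1)\le\kappa\delta,$$
$$\|x_k-\hat x\|\ge G^L\ge G^{L/3}\kappa\delta\ge\Gamma^c\kappa\delta.$$

Finally, $k\ge T_0/\gamma^2$ gives

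$$\frac k{\kappa^2\Gamma}\ge\frac B{2700\,C_0\beta L^4}\ge G^{L/3}\ge\Gamma^c.$$

Hence $q^{k/2}\le\exp(-G^{L/3}/20)$. On the other hand, $f(\hat x)\le2n\lambda^2$, and the logarithm of this bound is $O(L+\ln\beta)$ by Lemma 3.1. For large $L$ we obtain $q^{k/2}\sqrt{2f(\hat x)}\le1\le\kappa\delta$. ∎

We now show that no such example exists for one sample. The proof uses the dual view of the method [11]. It also uses the idea, from last-iterate analysis, of comparing with points built from earlier iterates [12, 13].

**Theorem 4.2 (One sample).** *Let $\beta=1$. For every matrix with unit rows, every $\lambda\ge0$ and every $k$, the iterates (1.2) satisfy*

$$\|x_k-\hat x\|_{L^2}\le\max\Big\{q^{k/2}\sqrt{2f(\hat x)},\ \ C\,\frac{\|\eta\|}{\tilde\sigma}\Big\},\qquad C=6\cdot10^4.$$

*Proof.* Put $\bar\delta=\|\eta\|/\sqrt m$ and $\rho_l^2=\mathbb Et_l^2=\mathbb E\|r(x_l)\|^2/m$.

If $\rho_l>4\bar\delta$, then by (2.2), $\mathbb ED_l(\hat x)$ decreases by at least $\frac3{16}\rho_l^2$. Lemma 2.3 bounds it by $\frac{25}{16}\kappa^2\Gamma\rho_l^2$, so $\mathbb ED_{l+1}(\hat x)\le q\,\mathbb ED_l(\hat x)$. If this happens for all $l<k$, the first bound holds. We may therefore assume that $\rho_j\le4\bar\delta$ for some $j<k$.

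**Dual iteration.** Let $P$ be the orthogonal projector onto $\mathcal R(A)$, and define

$$x(y)=S_\lambda(A^Ty/\sqrt m),\qquad g(y)=f^*(A^Ty/\sqrt m)-\langle Pb^\delta,y\rangle/\sqrt m.$$

The gradient $\nabla g(y)=-Pr(x(y))/\sqrt m$ is 1-Lipschitz. Orthogonality and Lemma 2.3 give

$$\|r(x(y))\|^2/m\le\|\nabla g(y)\|^2+\bar\delta^2,\qquad\|x(y)-\hat x\|\le\kappa\big(\|\nabla g(y)\|+\bar\delta\big). \tag{4.1}$$

Set $y_0=0$ and $y_{l+1}=y_l+\sqrt m\,t_lPe_{i_l}$, where $e_i$ is the $i$-th unit vector. Then $x_l^*=A^Ty_l/\sqrt m$.

The conditional mean of $y_{l+1}$ is $\Phi y_l$, with $\Phi=I-\nabla g$. Since $\|Pe_i\|\le\|a_i\|/\tilde\sigma$, the expected conditional variance is at most $\kappa^2\rho_l^2$. Nonexpansiveness of $\Phi$ yields

$$\|y_{l+h}-\Phi^hy_l\|_{L^2}^2\le\kappa^2\sum_{i=l}^{l+h-1}\rho_i^2. \tag{4.2}$$

**Comparison points.** We maintain a deterministic time $l$ with $T=k-l$, a number $H\ge\bar\delta$, and a random point $v$ determined by the first $l$ steps, such that

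$$\|\nabla g(v)\|_{L^2}\le H,\qquad\|y_l-v\|_{L^2}\le5\kappa\sqrt T\,H,\qquad\mathbb ED_l(x(v))\le TH^2. \tag{4.3}$$

Initially $l=j$, $v=y_j$ and $H=4\bar\delta$. Whenever (4.3) holds, summing (2.2) with $u=x(v)$ and using (4.1) gives

$$\mathbb ED_k(x(v))+\tfrac14\sum_{i=l}^{k-1}\rho_i^2\le3TH^2. \tag{4.4}$$

Suppose $T>10^4\kappa^2$. By (4.4), some integer $h\in[T/4,T/2]$ has $\rho_{l+h}\le8H$. Put

$$l'=l+h,\qquad T'=T-h,\qquad v'=\Phi^hy_l,\qquad H'=(1+50\kappa/\sqrt T)H.$$

We check the three parts of (4.3). First, Lemma 2.1 gives

$$\|\nabla g(v')\|_{L^2}\le(1+4/T)(1+40\kappa/\sqrt T)H\le H'\le\tfrac32H.$$

Second, (4.2) and (4.4) give

$$\|y_{l'}-v'\|_{L^2}\le\kappa\sqrt{12T}\,H\le5\kappa\sqrt{T'}\,H.$$

Third, by (2.1),

$$\mathbb ED_{l'}(x(v'))\le\mathbb E\langle y_{l'}-v',\nabla g(y_{l'})-\nabla g(v')\rangle\le48\kappa\sqrt{T'}\,H^2\le T'H^2.$$

**Final estimate.** Repeat this update until $T\le10^4\kappa^2$. Each round multiplies $T$ by at most $3/4$. The terms $50\kappa/\sqrt T$ therefore sum to at most $\frac12(1-\sqrt{3/4})^{-1}<4$, and the final $H$ is at most $4e^4\bar\delta$. By (2.1), (4.4) and (4.1),

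$$\|x_k-\hat x\|_{L^2}\le\sqrt{6T}\,H+2\kappa H\le247\kappa H\le C\kappa\bar\delta=C\|\eta\|/\tilde\sigma.\qquad∎$$

*Remark.* The noise term is optimal up to the constant. Let $A$ be invertible and let $\eta$ be a left singular vector for its smallest singular value. The iterates then converge to $A^{-1}b^\delta$, whose distance from $\hat x$ is exactly $\|\eta\|/\tilde\sigma$.

## 5. Conclusion

For SSKM with inexact steps, the factor depending on $\lambda/|\hat x|_{\min}$ can be deleted from the noise bound (1.3) if and only if $\beta=1$. For every fixed $\beta\ge2$, a positive power of it is necessary.

The best exponent for a given $\beta\ge2$ is not determined here. It lies between our unoptimized constant $c$ and $1/2$. The examples are ill-conditioned, so they do not rule out a bound that trades $\Gamma$ for a higher power of $\kappa$.
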